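# Intervals of Critical Probabilities for Inductive Inference with k ≥ 1 Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study probabilistic identification of total recursive functions with at most $k$ mind changes. A probability $p$ is critical if some class of functions is identifiable with probability $p$ but with no greater probability.

We prove that for every $k\ge2$ every real $p$ with $0<p\le 1-\frac{1}{2^{k+2}-16/3}$ is critical. By a theorem of Daley and Kalyanasundaram, the constant $16/3$ cannot be replaced by any constant below $2$. The two results together determine the critical probabilities for $k\ge 2$ outside one interval of length less than $4^{-k}/2$.

For $k=1$ we prove that every $p$ in $(0,2/5)\cup[2/3,13/19]$ is critical.

## 1 Introduction

A strategy reads the values $f(0),f(1),\ldots$ of a total recursive function and occasionally outputs a hypothesis. It identifies $f$ with at most $k$ mind changes if it outputs at most $k+1$ hypotheses and the last is a Gödel number of $f$. A probabilistic strategy may also toss a fair coin. We write $U\in EX_k(p)$ if one probabilistic strategy identifies every $f\in U$ in this sense with probability at least $p$. We may assume that it never outputs more than $k+1$ hypotheses. A number $p\in(0,1)$ is *critical* for $k$ if some $U\in EX_k(p)$ belongs to no $EX_k(q)$ with $q>p$.

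Freivalds [5] found the critical probabilities above $1/2$ for $k=0$. Krikis and Freivalds [7] showed for every $k$ that probabilities above $1-\frac1{2^{k+2}-1}$ give no more power than deterministic strategies. Their main theorem says that the numbers
$$p_k^n=\frac{(2^{k+1}-1)(n+1)}{2^{k+1}(n+1)-1},\qquad n=1,2,\ldots,$$
are critical. Daley and Kalyanasundaram [4] found all critical probabilities above $1-\frac1{2^{k+2}-2}$, and these form another decreasing sequence. Later work concentrated on $k=0$; see the survey [2]. In particular, Ambainis [1] proved that for $k=0$, when all hypotheses must be total, the critical probabilities are well-ordered in decreasing order.

We show that for $k\ge2$ the discrete picture is confined to a short interval near $1$. Below $1-\frac1{2^{k+2}-16/3}$, every decrease of the required probability makes more classes identifiable. For $k\ge3$ this range contains all $p_k^n$ with $n\ge2$. We know of no published result giving an interval of critical probabilities for $EX_k$.

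The reason for the continuum is as follows. On each of many possible continuations of the input, a strategy must decide which of its computation paths give up an old hypothesis. An old hypothesis that has been kept may later become correct, but only on one continuation. So the overlap between the decisions made on two continuations matters, and a suitable graph forces this overlap to be almost any prescribed real number in an interval.

Several ingredients are borrowed. The self-describing class and the use of the fixed point theorem follow [7]. Labelled trees were used for $k=0$ by Kummer [8] and Ambainis [1], and finite games by Ambainis, Apsītis, Freivalds and Smith [3]. The joining rule in Claim 1 is an analogue of the rule in [1] and contains the recurrence of [7]. Lemma 2 rests on the standard eigenvalue bound for negatively correlated strings, as used by Khot, Kindler, Mossel and O'Donnell [6]; compare Lovász [9] on Kneser graphs. We return to [4] in Section 4.

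## 2 Transition from identification to finite games

All trees are finite and rooted. We write $v\wedge v'$ for the last common ancestor of two nodes.

A *marking* of a tree consists of a set of *served* nodes and a function $r$ from nodes to nonnegative integers, nonincreasing along paths from the root, such that

> **(M)** any two served nodes with $r(v)=r(v')=r(v\wedge v')$ are comparable.

The other nodes are *missed*. It is an *$a$-marking* if $r\le a$ everywhere and $r<a$ at served nodes. A node stands for an initial segment of the input, $r$ counts the hypotheses still available, and a node is served when the current hypothesis agrees with it.

A *game* $G$ consists of a tree $Y_0$, its *first stage*, and trees $Y_1,\ldots,Y_J$ with $J\ge1$, its *options*. Each option is obtained by adding zero or more descendants to $Y_0$, and different options add different nodes. A *plan* consists of markings of all options that agree on $Y_0$. It is an *$a$-plan* if these are $a$-markings.

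Let $\mathrm{val}_k(G)$ be the largest $p$ for which some distribution on $(k+1)$-plans serves every node of every option with probability at least $p$. This is the optimum of a finite rational linear program.

**Theorem 1** *For every $k\ge0$ and every real $p\in(0,1)$ there is a class $U\in EX_k(p)$ with the following property. If some game $G$ satisfies $p\le \mathrm{val}_k(G)<q$, then $U\notin EX_k(q)$.*

**Proof.** We use Smullyan's form of the fixed point theorem [10].

**Lemma 1** *For total recursive functions $h_1,\ldots,h_j$ of $j$ arguments there are $e_1,\ldots,e_j$ with $\varphi_{e_i}=\varphi_{h_i(e_1,\ldots,e_j)}$ for all $i$.*

Say that a value $f(x)=2\langle i,e\rangle+1$ with $x>0$ *announces* $e$ for $i$. Let $U$ consist of the total recursive $f$ with $n=f(0)\ge1$ such that:

1. at most $k+1$ announcements are made for each $i<n$;
2. for at least $pn$ numbers $i<n$, the last announcement is a Gödel number of $f$.

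Choosing $i<n$ uniformly and repeating its announcements shows that $U\in EX_k(p)$.

Suppose that $F$ identifies $U$ with probability $q$. In $t$ steps it reads at most $t$ values and tosses at most $t$ coins. Fix a rational $q'$ with $\mathrm{val}_k(G)<q'<q$. Take $(k+1)$-plans $\pi_0,\ldots,\pi_{n-1}$ such that every node is served by at least $pn$ of them.

Say that $\pi_i$ *issues* at $u$ if its $r(u)$ is smaller than $r$ at the parent, or smaller than $k+1$ when $u$ is the root. For each such pair we define a program $e_{i,u}$. By Lemma 1 the construction may use the numbers $e_{i,u}$. The *current program* of $\pi_i$ at $v$ is $e_{i,u}$, where $u$ is the last node on the path to $v$, inclusive, at which $\pi_i$ issues.

We process nodes one at a time, parents first. Processing $v$ produces strings $\sigma_v,\tau_v$ and a number $t_v$. The string $\sigma_v$ starts with the value $n$ if $v$ is the root. Otherwise it starts with the parent's string $\tau$, followed by an even code of $v$. It ends with announcements of $e_{i,v}$ for all $i$ that issue at $v$. Incomparable nodes thus receive incompatible strings.

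Put $f_v=\sigma_v0^\infty$. For successive $t$, starting above the parent's number (at $1$ for the root), do the following.

1. For every $\pi_i$ that serves $v$, make its current program compute $\sigma_v0^t$.
2. Let $E_{v,t}$ be the event that, after $t$ steps on $f_v$, the strategy $F$ has a hypothesis, and its latest one computes $\sigma_v$ within $t$ steps. If $\Pr[E_{v,t}]\ge q'$, finish with $t_v=t$ and $\tau_v=\sigma_v0^t$.

By (M), all nodes for which step 1 earlier used the same program are ancestors of $v$. So the definitions never conflict.

The processing of $v$ must finish. Otherwise $f_v\in U$. Whenever $F$ identifies $f_v$, the event $E_{v,t}$ holds for all large $t$, so its probability eventually exceeds $q'$.

Each coin sequence of $F$ now marks the processed nodes. Let $k+1-r(v)$ be the number of hypotheses output on $f_v$ in $t_v$ steps, and let $v$ be served if $E_{v,t_v}$ holds. This is a $(k+1)$-marking, because one program cannot compute incompatible strings. Every processed node is served with probability at least $q'$.

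First process $Y_0$ and compute the resulting rational distribution $\mu$ on its markings. For some $j$, the distribution $\mu$ has no extension to $(k+1)$-markings of $Y_j$ that serves every node with probability at least $q'$. Indeed, if all options had extensions, we could draw them independently given the marking of $Y_0$ and obtain $\mathrm{val}_k(G)\ge q'$.

Find such a $j$ by linear programming and process the remaining nodes of $Y_j$. This produces an extension of the forbidden kind, a contradiction. $\square$

## 3 Critical Probabilities

**Theorem 2**

*(a) For every $k\ge2$, every real $p$ with $0<p\le1-\frac1{2^{k+2}-16/3}$ is critical. More formally, for each such $k$ and $p$,*
$$\exists U\ :\ U\in EX_k(p)\ \ \&\ \ \forall q>p:\ U\notin EX_k(q).$$

*(b) For every $k\ge1$, every real $p$ with $2^{k+2}-5\le\frac1{1-p}\le2^{k+2}-\frac{29}6$ is critical.*

*(c) For $k=1$, every real $p$ with $0<p<2/5$ is critical.*

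| $k$ | every $p$ critical (Theorem 2a) | discrete [4] | deterministic power [7] |
|---|---|---|---|
| 2 | $p\le 29/32$ | $p>13/14$ | $p>14/15$ |
| 3 | $p\le 77/80$ | $p>29/30$ | $p>30/31$ |
| 4 | $p\le 173/176$ | $p>61/62$ | $p>62/63$ |

Figure 1: The hierarchy for small $k$

**Proof.** Put $T=1/(1-p)$ and $A=T-1$. A *population* is a finite atomless measure space whose members follow plans. We call its measure *mass* and write $|\cdot|$ for it. A population is *admissible* if every node is missed by mass at most $1$.

Call $T$ *realizable* (for $k$) if for every $A'>A$ there is a game such that:

- some population of mass $T$ of $(k+1)$-plans is admissible;
- no population of mass $T$ of $(k+1)$-plans serves every node with mass at least $A'$.

By Theorem 1, $p$ is then critical. A limit from above of realizable numbers is realizable.

We first develop the tools and construct one interval of games. We then treat high, middle and low probabilities in turn.

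### 3.1 Allowances

Fix a marking of a tree, and let $\chi(v)$ indicate that $v$ is served. For a child $v$ of $y$, put $e(v)=1$ if some served node in the subtree of $v$ has $r$ equal to $r(y)$, and $e(v)=0$ otherwise. By (M), at most one child of $y$ has $e=1$.

The *allowance* at $v$ is $a(v)=r(y)+e(v)$. At the root of a $(k+1)$-marking we put $a=k+1$. If $v$ has children $v_1,\ldots,v_n$, the definitions give
$$r(v)+\chi(v)\le a(v),\qquad \sum_i a(v_i)\le(n-1)r(v)+a(v).\tag{1}$$

In an admissible population, let $\kappa_v$ be the mass of members that serve $v$ with $r(v)=r(y)$. The sets counted for different children of $y$ are disjoint, and
$$|\{r(v)=r(y)\}|\le1+\kappa_v.\tag{2}$$

We usually build plans from the root down. A member enters a node with an allowance $a$ and does one of two things.

- It *rests*: it misses the node, sets $r=a$, and enters each child with allowance $a$.
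- It *serves*, which requires $a\ge1$: it sets $r=a-1$ and enters each child with allowance $a-1$. As an exception, it may be made an *heir* at one child. It enters that child with allowance $a$ and must serve it.

A member entering a subgame with allowance $a$ may follow any $a$-plan there, provided it serves the root if it is an heir. These rules preserve (M). The mass of heirs at a child is the child's *share*.

### 3.2 Construction of the Graph

**Lemma 2** *Let $P>1$, $\max(0,P-2)<b<(P-1)^2/P$, $K\ge1$ and $\eta>0$. There is a finite graph on a vertex set $V$ with the following properties.*

*(a) The members of a space of mass $P$ can be given sets $X\subseteq V$ so that $|\{v\in X\}|=P-1$ for every vertex, and $|\{u,v\in X\}|\le b$ for every edge $uv$.*

*(b) Suppose the members of a space of mass $P$ have arbitrary sets $X\subseteq V$ with $|\{v\notin X\}|\le1+\kappa_v$, where $\kappa_v\ge0$ and $\sum_v\kappa_v\le K$. Then some edge $uv$ satisfies*
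$$|\{u,v\in X\}|\ge b-\eta+K(\kappa_u+\kappa_v).$$

**Proof.** Put $\alpha=(P-1)/P$ and $\beta=b/P$. Choose $0<\theta<\eta/(4P)$ so small that $\alpha'=\alpha+\theta$ and $\beta'=\beta-\theta$ satisfy $\max(0,2\alpha'-1)<\beta'<\alpha'^2$.

For large $n$, the vertices are the strings in $\{0,1\}^n$ with at least $\alpha n$ ones. Two vertices are adjacent if they have at most $\beta n$ ones in common. For (a), choose a coordinate uniformly and let $X$ be the set of vertices having a one there. Then discard occurrences of each vertex until its mass is exactly $P-1$.

For (b), let $(x_i,y_i)$ be independent pairs of bits with $\mathbb Ex_i=\mathbb Ey_i=\alpha'$ and $\mathbb Ex_iy_i=\beta'$. Their correlation $\rho$ lies in $(-1,0)$. Expand a $0$–$1$ function $f$ of mean $z$ in the orthonormal product basis. Since $\rho^j\ge\rho$ for $j\ge1$,
$$\mathbb E f(x)f(y)=\sum_D\rho^{|D|}\hat f(D)^2\ge z^2+\rho z(1-z)=:\psi(z).$$
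The function $\psi$ is convex and $3$-Lipschitz on $[0,1]$, with $\psi(0)=0$ and $\psi(\alpha')=\beta'>0$. Hence it is increasing on $[\alpha',1]$.

For each member, apply this to the indicator of the union of $X$ and the set of non-vertices. Put $\kappa=0$ at non-vertices. Every string has probability $o(1)$, so $\mathbb E\kappa_x=o(1)$. The average of $z$ over members is therefore at least $\alpha-o(1)$. By Jensen's inequality, the average of $\mathbb Ef(x)f(y)$ is at least $\beta-4\theta-o(1)$.

Finally, $xy$ is an edge with probability $1-o(1)$. Conditioned on this, the expectation of $|\{x,y\in X\}|-K(\kappa_x+\kappa_y)$ is at least $b-4P\theta-o(1)$. The error terms are uniform in $X$ and $\kappa$, so (b) holds for large $n$. $\square$

In (a), for an edge $uv$, the sets $\{u\notin X\}$ and $\{v\notin X\}$ have mass $1$ each, and their union has mass at least $P-b$. They therefore contain disjoint subsets of mass
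$$s=(P-b)/2$$
each. We call the members of these subsets *saved* at $u$ and at $v$.

### 3.3 Construction of the Basic Game

Call a pair $(N,\Phi)$, with $N$ a positive integer and $\Phi\ge1$, *sharp* if for every $\eta>0$ there is a game with three properties.

**Property 1** Some $N$-plan serves every node.

**Property 2** Some population of mass $\Phi$ of $(N-1)$-plans is admissible.

**Property 3** Every admissible population satisfies $\int(N-1-r(\mathrm{root}))^+\le\Phi-1+\eta$.

If $(k+2,T)$ is sharp, then $T$ is realizable. Indeed, serving the root with mass $A'$ gives $\int(k+1-r(\mathrm{root}))\ge A'$, and we may take $\eta<A'-A$. A single node shows that $(1,1)$ is sharp. For fixed $N$, sharpness is preserved by limits of $\Phi$ from above.

To *join* games, place their roots under a new root. An option of the join chooses one option in each game.

**Claim 1** *Let $n\ge2$, let $(N,\Phi_1),\ldots,(N,\Phi_n)$ be sharp, and suppose that $Z=\frac1{n-1}\sum\Phi_i\ge\max\Phi_i$. Then joining their games shows that $(N+1,Z+1)$ is sharp.*

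**Proof.** For Property 1, serve the new root with $r=N$ and use the plans of Property 1 below it.

For Property 2, take mass $Z+1$ with allowance $N$. Let mass $1$ rest, and divide the others into shares $Z-\Phi_i$, which sum to $Z$. In the $i$-th game, mass $\Phi_i$ has allowance $N-1$ and uses Property 2. Everyone else has allowance $N$ and uses Property 1.

For Property 3, put $h=(N-r(\mathrm{root}))^+$ and discard the members with $h=0$. By (2), every child $v$ of the root satisfies
$$\int(N-1-r(v))^+\ge\int h-1-\kappa_v.\tag{3}$$
Also $\sum_v\kappa_v\le\int h$. Apply Property 3 in each subgame, fixing the options of the others, and sum. This gives $(n-1)\int h\le\sum\Phi_i+n\eta$, so $\int h\le Z+2\eta$. $\square$

Joining many copies of one game, which we call adding a *wide level*, turns a sharp pair $(N,\Phi)$ into the sharp pair $(N+1,\Phi+1)$. A *star* with $n+1$ leaves witnesses $(2,2+1/n)$, even with $\eta=0$.

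**Claim 2** *The pair $(3,3+t)$ is sharp for every $t\in[0,1/6]$.*

The case $t=1/6$ follows by adding a wide level to a star. By taking limits, we may otherwise assume that $1/n<t<1/(n-1)$ with $n\ge7$. Put
$$j=n-2,\qquad\beta=1-jt,\qquad w=2\beta-t,\qquad\delta=t-1/n.$$
Then $t<\beta<w<3/n$, and
$$\frac1{2w}-(2-2w)=\frac{(1-2w)^2}{2w}>\frac{(n-6)^2}{6n}\ge\frac1{n(n-1)}>\delta.$$
So for some integer $I\ge0$, the number $P=2+t-I\delta$ lies strictly between $2-2w$ and $1/(2w)$. Then $P$ and $b=P-2+2w$ satisfy the hypotheses of Lemma 2, and $s=1-w$. Take the graph of that lemma with $K=2j$.

In the first stage, the children of the root are the vertices in $V$ and the roots of $I$ stars with $n+1$ leaves each. There is one option for each edge. Under each endpoint of that edge it attaches $j$ *side leaves* and one further child $z$, which has two leaves.

### 3.4 Correctness of the Construction

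**Proof of Claim 2.** *Property 1.* Serve every node. Set $r=2$ at the root, $r=1$ at its children and at the nodes $z$, and $r=0$ elsewhere.

*Property 2.* Take mass $3+t$ with allowance $2$, and let mass $1$ rest at the root. Give each star the share $\delta$. The mass entering a star with allowance $1$ is then $2+1/n$, so Properties 1 and 2 of the star apply.

The servers of the root that are not heirs at any star have mass $P$. Give them the sets $X$ of Lemma 2(a). At a vertex $v$, those with $v\notin X$ miss it and keep $r=1$. Everyone else serves $v$ and decreases $r$ by one. Thus mass $1+t$ serves $v$ with $r=0$.

Now let $v$ be an endpoint of the chosen edge. The members that rested at the root, and those saved at $v$, serve $z$ with $r=1$ and all $j+2$ leaves with $r=0$. Condition (M) holds because no member is saved at both endpoints. Two groups remain.

- Of the mass $1+t$ with $r(v)=0$, each side leaf receives $t$ as heirs. The remaining $\beta+t$ are heirs at $z$.
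- The unsaved mass $w$ with $r(v)=1$ serves all side leaves. A part of mass $\beta$ rests at $z$ and serves both leaves of $z$. The remaining $w-\beta$ serves $z$.

Hence mass $2\beta$ serves $z$ with $r=0$. Make half of it heirs at each leaf of $z$. A side leaf is missed by mass $1$, and $z$ and each of its leaves by mass $jt+\beta=1$.

*Property 3.* Put $h=(2-r(\mathrm{root}))^+$ and suppose that $D=\int h>2+t+\eta$, where $\eta<1$. By discarding members we may assume that $h\ge1$ everywhere and $D<4$. Let $\mu$ be the total mass and $\mu_2=|\{h=2\}|$, so that $D=\mu+\mu_2$.

By (3) and Property 3 for stars, the root of each star has $\kappa\ge D-2-1/n\ge\delta$. Choose a set $W$ of mass $I\delta$ whose members serve the root of a star with $r=r(\mathrm{root})$.

Give each member the set $X=\{v\in V:r(v)<r(\mathrm{root})\}$. Consider the members outside $W$, together with an extra copy of $\{h=2\}$ whose members get $X=V$. This space has mass $D-I\delta\ge P$. Apply (2) and Lemma 2(b) to a part of it of mass $P$. We obtain an edge $uv$ with
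$$\mu_2+|\{u,v\in X\}\setminus W|\ge b-\eta+2j(\kappa_u+\kappa_v).$$

Work in the option of this edge. We have $2-a(v)=h-e(v)$. The sum $e(u)+e(v)$ is at most $1$, and it vanishes on $W$ and on $\{u,v\in X\}$. Therefore
$$\int\big[(2-a(u))+(2-a(v))\big]\ge D+I\delta+b-\eta+2j(\kappa_u+\kappa_v).\tag{4}$$

For each member, count its misses below $v$, counting side leaves twice. We claim that the count is at least $2j\cdot[r(v)=0]+2-a(v)$.

- If $r(v)=0$ and the member serves nothing below $v$, the count is $2j+3$.
- If $r(v)=0$ and it serves something below $v$, then $a(v)\ge1$. The served nodes below $v$ form a chain, so the count is at least $2j+1$.
- If $r(v)=1$, only $a(v)=1$ needs checking. Then $a(z)\le1$, and by (1) the member misses $z$ or one of its leaves.

Admissibility and (3) now give
$$2j(D-1-\kappa_v)+\int(2-a(v))\le2j+3.$$
Add the same inequality for $u$, and use (4) and $I\delta+b=4-(4j+1)t$. The result is $(4j+1)(D-2-t)\le\eta$, a contradiction. $\square$

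### 3.5 High Probabilities

**Claim 3** *The pair $(N,\Phi)$ is sharp if $N\ge4$ and $N\le\Phi\le2^N-16/3$. It is also sharp if $N\ge3$ and $2^N-5\le\Phi\le2^N-29/6$.*

**Proof.** Repeated binary joins show that $(N,2^N-1)$ is sharp. Joining with this pair takes $(N,\Phi)$ to $(N+1,\Phi+2^N)$. The second assertion follows from Claim 2 by induction.

For the first, let $\Sigma_N$ be the set of $S\ge0$ for which $(N,N+S)$ is sharp. Wide levels show that $0\in\Sigma_N\subseteq\Sigma_{N+1}$. We use the following rule:
$$\text{if }\Sigma_N+\Sigma_N\supseteq[0,\lambda]\text{ and }\lambda\ge N,\text{ then }\Sigma_{N+1}\supseteq[0,N+\lambda].\tag{5}$$
To prove it, let $0<S\le N+\lambda$, $n=\lceil(N+S)/S\rceil$ and $R=nS-N-S$. Then $0\le R<S$. If $S<N$, then $R<N$; otherwise $n=2$ and $R=S-N$. So $R=S_1+S_2$ with $S_1,S_2\in\Sigma_N$. Apply Claim 1 to $N+S_1$, $N+S_2$ and $n-2$ copies of $N$.

The set $\Sigma_2$ contains $0,1,1/2,1/3,\ldots$. Joining games with $S_i\in\Sigma_2$ gives the following elements of $\Sigma_3$.

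- A wide level gives $0,1/6,1/3,1/2$.
- Four games give $(2+\sum S_i)/3$, including $2/3$ and $5/6$.
- Three games give $1+\frac12\sum S_i$, including all multiples of $1/6$ from $1$ to $11/6$.
- Two games give $2+S_1+S_2$, including all multiples of $1/6$ from $2$ to $7/2$.

With Claim 2, this gives $\Sigma_3+\Sigma_3\supseteq[0,11/3]$. By (5), $\Sigma_4\supseteq[0,20/3]$.

Put $m_N=2^N-N-1$, which belongs to $\Sigma_N$. Suppose that $N\ge4$ and $\Sigma_N\supseteq[0,m_N-13/3]$. Since $m_N\ge11$, we get $\Sigma_N+\Sigma_N\supseteq[0,2m_N-13/3]$. As $m_{N+1}=2m_N+N$, rule (5) completes the induction. $\square$

### 3.6 Tails

In Sections 3.6–3.8, fix $k\ge1$, an irrational $T<k+2$, and $A'>A$. Put
$$N=\lceil(k+1)T/A\rceil,\qquad S=NA-(k+1)T,\qquad g=N-k-1.$$
Then $0<S<A$, $g\ge2$ and $gT=N+S$. Call a population *superior* if it has mass $T$, consists of $(k+1)$-plans, and serves every node with mass at least $A'$. Such a population is admissible.

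We give nodes *types* by three rules.

- A *tail* consists of a game for a sharp pair $(M,M+\sigma)$, called its *test*, preceded by $L\ge0$ wide levels. Its root has type $(M+L,\sigma)$.
- A *split* has $n\ge2$ children of types $(H-1,S_i)$, where $S_i\le S'$ and $\sum(S'-S_i)=A$. It has type $(H,S')$.
- A wide node whose children all have type $(H-1,S')$ has type $(H,S')$.

We take wide nodes large enough, and the tolerances of tests small enough, that $(n-1)A'\ge nA$ at every wide node with $n$ children, and every tail has Property 3 with $\eta\le A'-A$.

**Claim 4** *In a superior population, a node $v$ of type $(H,S')$ satisfies $\int a(v)\ge HA-S'$. For a split the inequality is strict.*

**Proof.** For a tail, Property 3 gives $\int r(v)\ge(H-1)A-S'-\eta$, and (1) adds $A'$. For a node with $n$ children, (1) gives
$$n\int a(v)\ge\sum_i\int a(v_i)+(n-1)A'.\tag{6}$$
The other two cases follow from (6) by induction. $\square$

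The *deficit* of a member entering a node of type $(H,S')$ with allowance $a$ is $d=H-a$. On passing to a child, the deficit drops by one if the member rested or becomes an heir there. Otherwise it is unchanged.

**Claim 5** *Suppose that a population enters a tail with test $(M,M+\sigma)$ and $L$ wide levels, and that:*

1. *$0\le d\le L+1$ and $\int d=L+M+\sigma$;*
2. *$|\{d\ge1\}|\ge M+\sigma$;*
3. *some set of non-heirs of mass $1$ has deficits at least as large as those of all other members.*

*Then its plans can be continued admissibly through the tail.*

**Proof.** Given condition 1, condition 2 is equivalent to $\int(d-1)^+\le L$.

If $L=0$, the members with $d=0$ use Property 1. Those with $d=1$ use Property 2, arranged so that all who miss the root lie in the set of condition 3.

If $L\ge1$, let that set rest, let the others serve, and make no heirs. The resting members have $d\ge1$. They include all members with $d=L+1$, since these have mass at most $1$. If $|\{d\ge2\}|\ge1$, then $\int(d-1)^+$ drops by $1$. Otherwise all members with $d\ge2$ rest, and this integral becomes at most $L-1$. The conditions therefore hold at each child with $L-1$ in place of $L$. $\square$

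### 3.7 Middle Probabilities

**Claim 6** *If $k\ge2$, every irrational $T$ with $19/6<T<k+2$ is realizable.*

**Proof.** We use the tests
$$(1,1),\qquad(2,2+1/n),\qquad(j+1,2j+1)\ \ (1\le j\le A/2),\qquad(3,3+t)\ \ (0\le t\le1/6).$$
The third kind is the join of two copies of $(j,j)$. All these tests satisfy $M+\sigma\le T$ and $M\le k+1$. If $g\ge3$, then $k+1>2A>4$, and they satisfy $M\le k$.

Call $S'$ *usable* if there is a split or wide node of type $(N-1,S')$ whose children are tails with these tests, and all children but at most one satisfy $S'+M\le T$. The exceptional child is called *privileged*.

Every $S'\in[0,(A+1)/3]$ is usable. For $S'=0$, take a wide node. Otherwise put $n=\lceil A/S'\rceil\ge3$ and $R=nS'-A\in[0,S')$. We need $n$ values of $\sigma$ with sum $R$.

Every number in $[0,1]$ is the sum of two elements of $\{0,1,1/2,1/3,\ldots\}$ and some $t\in[0,1/6]$. The tail for $t$ will be privileged, and we note that $S'+2\le T$. If $n=3$, then $R\le1$ and we are done. If $n\ge4$, then $S'<A/3$. Use a fourth child for $j=\lfloor R\rfloor$, which satisfies $S'+j+1\le T$, and give any further children $\sigma=0$.

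The numbers $A/2$ and $(A+\lfloor A/2\rfloor)/2$ are usable too. Take two children, one with $\sigma=0$ and a privileged one with $\sigma=0$ or $\sigma=\lfloor A/2\rfloor$. Since $\lfloor A/2\rfloor\ge(A-2)/3$, adding $[0,(A+1)/3]$ to the usable numbers
$$0,\qquad (A+1)/3,\qquad A/2,\qquad (A+\lfloor A/2\rfloor)/2$$
covers $[0,A)$.

Now put $n=\lceil A/S\rceil\ge2$ and write $nS-A\in[0,S)$ as a sum of two usable numbers and $n-2$ zeros. Joining the corresponding games gives a split of type $(N,S)$. At its root $\int a=(k+1)T=NA-S$. By Claim 4 there is no superior population.

It remains to construct an admissible population. All members start with deficit $g$. At the root let mass $1$ rest, and give a child of type $(N-1,S')$ the share $S-S'$. At such a child $y$, let mass $1$ of non-heirs rest, taking members of deficit $g$ first. Give each tail under $y$ the share $S'-\sigma$. Fill the privileged share first, again preferring deficit $g$.

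We check the conditions of Claim 5 at each tail. The deficits lie in $\{g-2,g-1,g\}$, and $\int d=gT-2-(S-\sigma)=N-2+\sigma$.

For condition 3, heirs have $d\le g-1$. The non-heirs with $d\ge g-1$ include the servers of $y$ outside this tail's share, and the members that rested at $y$ with deficit $g$. Their mass is at least
$$A-(S'-\sigma)+\min\big(1,\,A-(S-S')\big)\ge1,$$
because $S<A$ and $A>1$.

If $g\ge3$, condition 2 holds because everyone has $d\ge1$. Let $g=2$. If nobody has $d=2$ at the tail, then $|\{d\ge1\}|=\int d\ge M+\sigma$. Otherwise everyone who rested at $y$ had deficit $2$, so only heirs at the tail can have $d=0$. At a privileged tail none do, by the way its share was chosen. At any other tail,
$$|\{d\ge1\}|\ge T-(S'-\sigma)\ge M+\sigma.$$

Finally, $L=k+g-1-M$, so $d\le g\le L+1$ when $M\le k$. In the remaining case $g=2$ and $L=0$, and condition 2 forces $d\le1$. $\square$

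### 3.8 Low Probabilities

**Claim 7** *Every irrational $T>1$ is realizable if $k\ge2$ and $T<19/6$, or if $k=1$ and $T<5/3$.*

**Proof.** Here the graph is placed near the root. Put
$$m=\lfloor T/A\rfloor,\quad P=mA,\quad H=N-m-1,\quad f=H-k-1,\quad c=N-m(k+1).$$
Then $1<P<T$, $1\le c\le k+1$ and $f=(m-1)k+c-2$. Moreover,
$$S=cA-(k+1)(T-P)\le c(P-1),\qquad m+c\le f+3.\tag{7}$$
If $k=1$, then $m\ge2$ and $N\ge6$, so $f\ge1$. If $k\ge2$, then $f\ge1$ unless $m=1$ and $c=g=2$, in which case $f=0$.

Put $s_0=1-1/(2P)$ and $\omega=\min(P-1,1)^2/(2P)$. For every $s\in(s_0,s_0+\omega)$, the number $b=P-2s$ is allowed in Lemma 2. Put
$$n=\lfloor(A+s_0)/S\rfloor+1\ge2,\qquad R=nS-A-s_0\in(0,S].$$

*Choice of subtrees.* We find trees of types $(H,S_1),\ldots,(H,S_n)$ with
$$R-\omega<\sum S_i<R.\tag{8}$$

We use the greedy expansion of $\rho\in(0,1]$: repeatedly subtract the largest unit fraction $1/j_\ell$ strictly smaller than what remains. The remainders $\rho_\ell$ are positive and satisfy $\rho_\ell\le1/(j_\ell(j_\ell-1))$ and $\rho_\ell\le\rho_{\ell-1}/j_\ell$. Hence the denominators increase and are at least $2,3,7,43,\ldots$, and
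$$\rho_\ell<\frac{\rho^2}{j_2\cdots j_\ell},\qquad\rho_3\le\frac1{42},\qquad\rho_2\le\frac1{42}\ \text{ if }\rho\le\frac23.$$

Suppose first that $f\ge1$. Expand $\rho=R/A$ to $\ell=nf$ terms and give $f$ of the denominators to each tree. A tree has $f$ levels of splits into identical children, the numbers of children being its denominators. These are followed by $k$ wide levels and then leaves. Thus $S_i=A\sum1/j$, summed over its denominators, and we must show that $\rho_\ell<\omega/A$.

We have $s_0>A/3$. For $A<1$ this follows from $s_0>1/2$, and for $1<A<13/6$ from $P=A$. So if $n=2$, then $S/A>2/3$ and $\rho<2/3$. Consequently $\rho_\ell\le1/42$ for every $n$.

If $P>2$, then $m=1$ and $\omega/A=1/(2A^2)>1/10$, which suffices. If $P<2$, then (7) gives $\omega/A\ge(S/A)^2/(2mc^2)$, and there are three cases.

- If $f\ge2$, then $j_2\cdots j_\ell\ge21\cdot43^{2f-3}>2(f+2)^3\ge2mc^2$.
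- If $f=1$ and $n\ge3$, then $j_2\cdots j_\ell\ge21>18\ge2mc^2$.
- If $f=1$ and $n=2$, then $\omega/A>(4/9)/18>1/42$.

As $\rho\le S/A$, each case gives (8).

Suppose next that $f=0$. Then $3/2<A<13/6$, $S\le2A-3$, $s_0>2/3$ and $\omega>1/12$. Also $2S<A+s_0$, so $n\ge3$. If $n=3$, then $R\le5A-9-s_0<7/6$. If $n\ge4$, then $R\le S\le(A+1)/3<7/6$.

Therefore some three unit fractions, each at most $1/2$, have their sum in $[R-1/42,R)$. (If $R>1$, take $1/2$ first and expand the rest.) Use three tails with the corresponding star tests, and $n-3$ tails with $\sigma=0$. This gives (8).

*The game.* Put $s=nS-A-\sum S_i$. By (8), $s\in(s_0,s_0+\omega)$, $S_i<S$ and $\sum(S-S_i)=A+s$. Take the graph of Lemma 2 for $P$, $b=P-2s$, $K=n+4$ and some $\eta<A'-A$.

The first stage has $m-1$ wide levels, and every node on level $m$ has a copy of $V$ as its children. (The root is on level $1$.) An option selects one node $y$ on level $m$ and one edge under it. It attaches the $n$ subtrees under each endpoint of that edge.

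*An admissible population.* Take $m$ disjoint groups of mass $A$. The $i$-th group serves level $i$ with its first hypothesis, and keeps $r=k$ through level $m$. Give the union of these groups the sets $X$ of Lemma 2(a). A vertex $v$ is served, with $r$ decreasing by one, by the members with $v\in X$ and by the mass $T-P$ outside the groups. This is mass $A$. The other members keep their $r$.

At an endpoint $v$ of the chosen edge, divide the servers of $v$ and the members saved at $v$ into shares $S-S_i$. Use the same proportion of each kind of member in every share. A saved member enters its child as an heir with allowance $k+1$. This respects (M), since its first hypothesis is continued along only one path.

At the $i$-th child the total allowance is
$$(k+1)T-P-A+S-S_i=HA-S_i.$$
The heirs have mass less than $A$, and all non-heirs have allowance at most $k$.

Let $f\ge1$. At each node on the first $f+1$ levels of a subtree, let mass $A$ serve, including all heirs. This is possible because allowances are at most $k+1$ and their total is at least $(k+1)A$. Use equal shares at splits, and make no heirs on level $f+1$. Afterwards all allowances are at most $k$ and their total is $kA$. A member with allowance $a$ now serves a uniformly random set of $a$ of the remaining $k$ levels. So every node is served by mass $A$.

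Let $f=0$. We apply Claim 5. Deficits lie in $\{0,1,2\}$ and total $H+S_i$, and each tail has $L\ge1$. Heirs have $d\le1$, while non-heirs have $d\ge1$ and mass greater than $1$. This gives conditions 1 and 3, and also condition 2 when $S_i=0$.

Members with $d=0$ are heirs that have used just one hypothesis. Their mass is
$$(S-S_i)\frac{1+s}{A+s}\le\frac{2(S-S_i)}T.$$
Since $S\le2T-5$, $S_i\le1/2$ and $T>2$,
$$|\{d\ge1\}|-(2+S_i)\ge T-\frac{13}2+\frac{11}T>0.$$
So condition 2 holds for the star tests as well.

*No superior population.* Suppose there is one. Apply (6) along the wide levels of the first stage, and then (1). We find a node $y$ on level $m$ with
$$P':=\int(k+1-r(y))\ge P+A'-A.$$
Give each member the set $X=\{v\in V:r(v)<r(y)\}$. Choose a set $Q$ of mass $P$ that either contains $\{r(y)\le k\}$ or is contained in it. Apply (2) and Lemma 2(b) to $Q$, and work in the option given by $y$ and the resulting edge $uv$.

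The sum $e(u)+e(v)$ is at most $1$. It vanishes outside $\{r(y)\le k\}$, a set of mass at most $P'$, and it vanishes on $\{u,v\in X\}$. Hence
$$\int(e(u)+e(v))\le P'-b+\eta-K(\kappa_u+\kappa_v).$$
By (2), $\int r(v)\le(k+1)T-P'-A+\kappa_v$, and likewise for $u$. Apply the second inequality of (1) at $u$ and $v$, and Claim 4 to their children. This gives
$$2\sum_i(HA-S_i)\le2n\big((k+1)T-P'-A\big)+2A+P'-b+\eta.$$
The left side equals $2n((k+1)T-P-A)+2A+P-b$. Thus $(2n-1)(P'-P)\le\eta$, which contradicts $\eta<A'-A$. $\square$

### 3.9 Back to the Proof

Let $k\ge2$. Claim 3 with $N=k+2$ shows that every $T\in[k+2,\,2^{k+2}-16/3]$ is realizable. Claims 6 and 7 cover all irrational $T\in(1,k+2)$, and limits from above cover the rational ones. This proves (a).

Part (b) is the second assertion of Claim 3. Part (c) follows from Claim 7 and limits from above. $\square$

## 4 Conclusions

For $k\ge2$, Theorem 2 shows that $EX_k(q)\subsetneq EX_k(p)$ whenever $0<p<q\le 1$ and $p\le1-\frac1{2^{k+2}-16/3}$. For every $k\ge1$ there are continuum many distinct classes $EX_k(p)$, and the critical probabilities are not well-ordered in either direction.

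The top of the hierarchy is described by the following result. We quote it in the form reported in [7], which is our source for the contents of [4]. It was not used in the proofs above.

**Theorem (Daley and Kalyanasundaram [4])** *For $k,n\ge0$ put $d_n=\frac{(2^{k+2}-3)n+1}{(2^{k+2}-2)n+1}$. Then $EX_k(d_n)\subsetneq EX_k(d_{n+1})$, and $EX_k(p)\subseteq EX_k(d_n)$ whenever $d_{n+1}<p\le d_n$.*

The numbers $d_n$ decrease to $1-\frac1{2^{k+2}-2}$, and no probability strictly between two consecutive ones is critical. So the constant $16/3$ in Theorem 2(a) cannot be replaced by any constant smaller than $2$.

For $k\ge2$, the two theorems decide whether $p$ is critical except possibly when
$$2^{k+2}-\tfrac{16}3<\frac1{1-p}\le2^{k+2}-2.$$
This is an interval of probabilities of length less than $4^{-k}/2$. Theorem 2(b) gives a further interval of critical probabilities inside it, but we have not classified the rest. For $k=1$ our intervals are only $(0,2/5)$ and $[2/3,13/19]$, and we do not know whether every probability between them is critical.
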